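# A short proof that disjunctions are reliably learnable

Claude

*Autonomous unpublished manuscript*

**Keywords:** PAC learning; Agnostic learning; Reliable learning

## Abstract

A positive-reliable learner must make almost no false positive errors, while missing hardly more positive examples than the best concept that makes none. Kalai, Kanade and Mansour (2012) proved that an agnostic learner for a concept class yields a positive-reliable learner for disjunctions of its concepts, under the same distribution and with the same type of oracle. We give a short, self-contained proof of this theorem. The algorithm repeatedly erases positive labels at random and calls the agnostic learner, and it outputs the disjunction of the answers. Both error bounds follow from one inequality, which charges the false positives of each round to the true positives gained in that round. The reduction needs no more rounds than the original and asks less accuracy of the agnostic learner.

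## 1. Introduction

The two mistakes a classifier can make often have very different costs. A spam filter may let some spam through, but it should almost never discard legitimate mail. Kalai, Kanade and Mansour [9] modeled this requirement within agnostic learning [7,12], where the labels may be arbitrary. Their main theorem (Theorem 1 of [9], stated formally as Theorem 2 there) says that if a class $C$ is efficiently agnostically learnable under a distribution, then size-$s$ disjunctions of concepts from $C$ are efficiently positive-reliably learnable under that distribution. In particular, DNF expressions are positive-reliably learnable with membership queries under the uniform distribution.

This paper makes two contributions:

- We prove the theorem in full from a single inequality, using a simplified algorithm. To reach accuracy $\epsilon$, the algorithm makes $\lceil s\ln(2/\epsilon)\rceil$ calls to the agnostic learner, each with accuracy $\epsilon^2/(4s)$. It makes no other use of the data.
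- We show that with $\lceil 2s/\epsilon\rceil$ calls, summing the inequality bounds both types of error at once. The conclusion is then stronger: the hypothesis nearly contains every positive-reliable disjunction of size $s$.

### 1.1. Positive reliability

The proof in [9] builds a disjunction greedily and requires each new disjunct to be a nearly reliable classifier in its own right. It has three layers:

1. The agnostic learner is turned into a positive-reliable learner for $C$ (Lemmas 1 and 2 there).
2. That learner is made to work under the distribution conditioned on the region not yet covered (Lemmas 3 and 4). This needs a lower bound on the mass of the region. Each round therefore estimates the mass by sampling, and a small region is treated as a separate case.
3. Each of the $M$ rounds is allowed a false positive rate of $\epsilon/(4M)$. An induction shows that the hypothesis predicts 1 often enough. Two more lemmas (5 and 6) translate between this frequency and the false negative rate.

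Our proof drops the requirement that led to these layers. We let a round make $\lambda=\epsilon/2$ false positives for each *new* true positive it finds. A positive example is new only once, so these false positives total at most $\lambda$, however many rounds are run. After a simple relabeling, ordinary classification error measures exactly this trade-off, so the agnostic learner can be used directly.

As a result there is no intermediate reliable learner, no conditional distribution, no estimation or concentration bound, no case distinction, and no translation between measures of progress. The parameters also improve. The calls in [9] use accuracy at most $\epsilon^2/(32M^2)$, with $M=s\log(4/\epsilon)$, and accuracy of order $\epsilon^4/M^2$ when the uncovered region is small.

### 1.2. Related work

The closest work is [9], whose proof is the simplest earlier proof of the general reduction known to us. From it we take the greedy construction of a disjunction and the idea of randomizing labels, both to penalize false positives and to discount covered examples. Relabeling in place of reweighting also underlies the agnostic boosting algorithms of Kalai and Kanade [8] and Feldman [4]. Charging the cost of a set to the elements it newly covers is familiar from weighted set cover [2], and the recurrence with ratio $1-1/s$ is the standard one for greedy maximization [13]. Our contribution is to show that, with this charging, a single application of the agnostic guarantee per round does the work of all three layers above.

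Several later results address related problems. Kalai, Samorodnitsky and Teng [10] adapted the method of [9] to recover a DNF from its heavy Fourier coefficients. Feldman simplified their algorithm [5], and also reduced PAC learning of low-weight thresholds over $C$ to agnostic learning of $C$ [4]. These results assume that the target formula generates the labels. Kanade and Thaler [11] obtain reliable learners for classes with one-sided polynomial approximations. Diakonikolas, Iakovidis, Kane and Ma [3] obtain them for unions of halfspaces under distributions that are smooth with respect to a Gaussian. Casacuberta and Kanade [1] derive abstaining classifiers from calibrated multiaccurate predictors, which must first be constructed by a separate procedure. Our proof uses none of these results.

### 1.3. Organization

Section 2 recalls the model. Section 3 defines positive-reliable learning, proves the main theorem, and then gives the stronger covering guarantee.

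## 2. Preliminaries

We use the model of [9] and suppress the instance size $n$ in the notation. Let $\mu$ be a distribution on an instance space $X$, and let $f:X\to[0,1]$ be an arbitrary target. An example $(x,y)$ from $D=(\mu,f)$ has $x\sim\mu$ and $y\in\{0,1\}$, with $\Pr[y=1\mid x]=f(x)$. For a classifier $g:X\to\{0,1\}$, put

$$\operatorname{false}_+(g)=\mathbf E_\mu[g(1-f)],\qquad \operatorname{false}_-(g)=\mathbf E_\mu[(1-g)f],\qquad \operatorname{err}(g,D)=\Pr_D[g(x)\ne y].$$

The rates $\operatorname{false}_+$ and $\operatorname{false}_-$ always refer to the original target $f$.

### 2.1. Oracles

We write $\mathcal O(f)$ for either of the following oracles:

- *Example (EX) oracle:* returns an example drawn from $(\mu,f)$.
- *Membership query (MQ) oracle:* given $x$, returns a label that equals 1 with probability $f(x)$.

Every call uses fresh randomness. An oracle call or a biased coin toss counts as one step.

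**Agnostic learning.** An algorithm $\mathcal A$ *efficiently agnostically learns* a class $C$ of classifiers under $\mu$ if, for every target $f$ and all $\epsilon,\delta\in(0,1)$, the output $h$ of $\mathcal A^{\mathcal O(f)}(\epsilon,\delta)$ satisfies, with probability at least $1-\delta$,

$$\operatorname{err}(h,D)\leqslant\operatorname{err}(c,D)+\epsilon\qquad\text{for all }c\in C.$$

The running time of $\mathcal A$ and the time to evaluate $h$ must be at most some $T(\epsilon,\delta)$ that is polynomial in $n$, $1/\epsilon$ and $1/\delta$. The hypothesis $h$ need not belong to $C$.

## 3. Positive reliability

For a class $C$, let $C^+=\{c\in C\mid\operatorname{false}_+(c)=0\}$ be the set of its positive-reliable members. As in [9], we take $C^+$ to be non-empty, so that there is a classifier to compete with. This holds whenever $C$ contains the constant 0.

**Positive-reliable learning.** An algorithm *efficiently positive-reliably learns* $C$ under $\mu$ if, for every target $f$ and all $\epsilon,\delta\in(0,1)$, given $\mathcal O(f)$ it outputs with probability at least $1-\delta$ a hypothesis $h$ with

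$$\operatorname{false}_+(h)\leqslant\epsilon\qquad\text{and}\qquad\operatorname{false}_-(h)\leqslant\operatorname{false}_-(c)+\epsilon\quad\text{for all }c\in C^+.$$

Both the algorithm and $h$ must run in time polynomial in $n$, $1/\epsilon$ and $1/\delta$.

### 3.1. Positive-reliably learning disjunctions

Let $\mathsf{OR}_s(C)=\{c_1\vee\cdots\vee c_s\mid c_1,\ldots,c_s\in C\}$. We first state the theorem of [9] and its application to DNF. The version with explicit parameters is Theorem 2 below.

**Theorem 1** (Kalai, Kanade and Mansour). *If $C$ is efficiently agnostically learnable under $\mu$, then $\mathsf{OR}_s(C)$ is positive-reliably learnable under $\mu$ in time $\operatorname{poly}(n,s,1/\epsilon,1/\delta)$. The reduction treats the agnostic learner as a black box and uses the same type of oracle.*

**Corollary 1.** *Under the uniform distribution on $\{0,1\}^n$, $s$-term DNF expressions are positive-reliably learnable with membership queries in time $\operatorname{poly}(n,s,1/\epsilon,1/\delta)$.*

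The algorithm is given in Fig. 1.

> **Algorithm: ERASE-AND-COVER**
>
> **input:** $\lambda,\eta,\delta\in(0,1)$, number of rounds $M$, oracle $\mathcal O(f)$, agnostic learner $\mathcal A$
>
> set $H_0:=0$;
>
> **for** $i=1$ to $M$:
>
> $\qquad h_i:=\mathcal A^{\mathcal O(f_i)}(\eta,\delta/M)$, where $f_i=\tfrac12 f\cdot\big(1+\lambda(1-H_{i-1})\big)$;
>
> $\qquad H_i:=H_{i-1}\vee h_i$;
>
> **output** $H_M$

**Fig. 1.** Algorithm ERASE-AND-COVER.

To simulate $\mathcal O(f_i)$, pass each call to $\mathcal O(f)$. Keep the label of $x$ with probability $1/2$ if $H_{i-1}(x)=1$, and with probability $(1+\lambda)/2$ if $H_{i-1}(x)=0$. Otherwise replace it by 0. This works for both types of oracle and does not change $\mu$.

For the analysis, define

$$N_i=\operatorname{false}_-(H_i),\qquad \operatorname{new}_i(g)=\mathbf E_\mu\big[g\,f\,(1-H_{i-1})\big].$$

Thus $\operatorname{new}_i(g)$ is the mass of positive examples that $g$ accepts and $H_{i-1}$ misses. In particular, $\operatorname{new}_i(h_i)=N_{i-1}-N_i$.

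**Lemma 1.** *Let $\mathcal A$ agnostically learn $C$ under $\mu$. With probability at least $1-\delta$, for every round $i$ and every $\varphi\in\mathsf{OR}_s(C)^+$,*

$$\operatorname{false}_+(h_i)+\frac{\lambda}{s}\operatorname{new}_i(\varphi)\;\leqslant\;\lambda(N_{i-1}-N_i)+\eta.\tag{1}$$

**Proof.** Since $1-2f_i=(1-f)-\lambda f(1-H_{i-1})$, every classifier $g$ satisfies

$$\operatorname{err}\big(g,(\mu,f_i)\big)=\mathbf E_\mu\big[f_i+g(1-2f_i)\big]=\mathbf E_\mu[f_i]+\operatorname{false}_+(g)-\lambda\operatorname{new}_i(g).$$

Given the earlier rounds, each call to $\mathcal A$ fails with probability at most $\delta/M$. So with probability at least $1-\delta$ all calls succeed, and we assume that they do.

Write $\varphi=c_1\vee\cdots\vee c_s$ with $c_j\in C$. As $c_j\leqslant\varphi$, we have $\operatorname{false}_+(c_j)=0$. The guarantee of $\mathcal A$ against $c_j$ therefore reads

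$$\operatorname{false}_+(h_i)+\lambda\operatorname{new}_i(c_j)\leqslant\lambda\operatorname{new}_i(h_i)+\eta.$$

Average over $j$ and use the union bound $\operatorname{new}_i(\varphi)\leqslant\sum_j\operatorname{new}_i(c_j)$. □

**Theorem 2.** *Let $\mathcal A$ efficiently agnostically learn $C$ under $\mu$, let $f$ be any target, and let $\epsilon,\delta\in(0,1)$. Run* ERASE-AND-COVER *with*

$$\lambda=\epsilon/2,\qquad\eta=\epsilon^2/(4s),\qquad M=\lceil s\ln(2/\epsilon)\rceil.$$

*Then with probability at least $1-\delta$,*

$$\operatorname{false}_+(H_M)\leqslant\epsilon\qquad\text{and}\qquad\operatorname{false}_-(H_M)\leqslant\operatorname{false}_-(\varphi)+\epsilon\quad\text{for all }\varphi\in\mathsf{OR}_s(C)^+.$$

*The algorithm and $H_M$ run in time polynomial in $n$, $s$, $1/\epsilon$ and $1/\delta$.*

**Proof.** Assume the event of Lemma 1 and fix $\varphi\in\mathsf{OR}_s(C)^+$. Both terms on the left of (1) are non-negative, and each gives one of the two bounds.

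*False positives.* Keep the first term and sum over $i$. The right side telescopes, and $M\leqslant 2s/\epsilon$ because $\ln t\leqslant t-1$. Hence

$$\operatorname{false}_+(H_M)\leqslant\sum_{i=1}^M\operatorname{false}_+(h_i)\leqslant\lambda+M\eta\leqslant\epsilon.$$

*False negatives.* Keep the second term, and put $d_i=N_i-\operatorname{false}_-(\varphi)-\epsilon/2$. A positive example missed by $H_{i-1}$ is either accepted or missed by $\varphi$, so $\operatorname{new}_i(\varphi)\geqslant N_{i-1}-\operatorname{false}_-(\varphi)=d_{i-1}+\epsilon/2$. Since $\eta/\lambda=\epsilon/(2s)$, dividing (1) by $\lambda$ gives $d_{i-1}/s\leqslant d_{i-1}-d_i$. As $d_0\leqslant1$,

$$d_M\leqslant(1-1/s)^M\leqslant e^{-M/s}\leqslant\epsilon/2,$$

that is, $N_M\leqslant\operatorname{false}_-(\varphi)+\epsilon$.

*Running time.* Let $T=T(\eta,\delta/M)$. Each $H_i$ can be evaluated in time $O(MT)$, and at most $MT$ oracle calls are simulated. The total time is $O(M^2T^2)$. □

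This proves Theorem 1. For Corollary 1 we need an agnostic learner to plug in, and we use the same one as [9].

**Lemma 2** (Gopalan, Kalai and Klivans [6, Theorem 18 and Appendix A]). *Under the uniform distribution on $\{0,1\}^n$, decision trees with at most $t$ leaves are agnostically learnable with membership queries in time $\operatorname{poly}(n,t,1/\epsilon,1/\delta)$.*

Let $C$ be the class of decision trees with at most $n+1$ leaves. It contains the constant 0 and every conjunction of literals, so $\mathsf{OR}_s(C)$ contains every $s$-term DNF. Corollary 1 now follows from Theorem 2 and Lemma 2.

### 3.2. A stronger guarantee from a single sum

The recurrence for $d_i$ serves only to keep the number of rounds logarithmic in $1/\epsilon$, as it is in [9]. With more rounds it can be omitted, and the conclusion improves.

**Theorem 3.** *In the setting of Theorem 2, take instead $M=\lceil2s/\epsilon\rceil$, $\lambda=s/M$ and $\eta=\epsilon/(2M)$. With probability at least $1-\delta$, every $\varphi\in\mathsf{OR}_s(C)^+$ satisfies*

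$$\operatorname{false}_+(H_M)+\Pr_\mu\big[\varphi(x)=1\wedge H_M(x)=0\big]\leqslant\epsilon.$$

**Proof.** Let $u$ denote the probability in the display. Since $\varphi f=\varphi$ almost surely and $H_{i-1}\leqslant H_M$, we have $\operatorname{new}_i(\varphi)\geqslant u$ in every round. Summing (1) over $i$ and using $M\lambda/s=1$ gives $\operatorname{false}_+(H_M)+u\leqslant\lambda+M\eta\leqslant\epsilon$. □

Since $\operatorname{false}_-(H_M)\leqslant\operatorname{false}_-(\varphi)+u$ and the running time is again $O(M^2T^2)$, Theorem 3 also implies Theorem 1.
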